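# State based potential games are necessary for ergodic local protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local state can remove obstacles that static utility design cannot, but it has not been known which state based designs guarantee an equilibrium. We settle this question for resource allocation with arbitrary action sets, when each resource runs a finite state protocol that is ergodic for every fixed set of users. Such a design guarantees a recurrent state equilibrium if and only if it always yields an ordinal state based potential game. This holds exactly when there is a generalized weighted marginal contribution rule such that current users are paid at least its value and entrants are offered at most its value. Consequently, such designs never improve on the best static price of anarchy. They can, however, restore budget balance. For nondecreasing submodular welfare we give a budget-balanced design with price of anarchy at least $1-1/e$, which is optimal in this class as the number of agents grows.

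*Keywords:* Game theory; Distributed control; Resource allocation

## 1. Introduction

In many multiagent systems, the rules that govern the agents must be fixed before the mission is known. A designer specifies how each target, channel or link rewards its users, and the environment later determines which resources each agent can select. The first requirement on such a design is that an equilibrium exist in every resulting game.

For static rules this requirement is well understood. Chen, Roughgarden, and Valiant (2010) and Marden and Wierman (2013) showed, for particular welfare functions, that it forces a budget-balanced rule to be a generalized weighted Shapley value. Gopalakrishnan, Marden, and Wierman (2014) treated all welfare functions and removed budget balance. They proved that the admissible rules are exactly the generalized weighted marginal contributions, so that potential games are necessary. Harks and Klimm (2012) gave a related characterization for weighted congestion games.

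State based games were introduced to escape such limitations (Marden, 2012; Marden & Wierman, 2013). For example, a resource that remembers an ordering of its users can share a submodular welfare exactly while keeping the optimal allocation an equilibrium. Marden (2012) proposed *state based potential games* as a general framework for these designs and proved that they possess recurrent state equilibria. This leaves two basic questions. Does the framework miss any designs that guarantee an equilibrium? And how much efficiency can the state provide?

The first contribution of this paper answers the first question for *ergodic* local protocols. These are the protocols whose state process is irreducible and aperiodic while the users stay fixed, as assumed in Theorem 5.1 of Marden (2012). Theorem 4.1 shows that, when action sets are arbitrary, the framework misses nothing, and it describes all admissible designs. Each is a static potential rule combined with a bias in favor of the current allocation. The case of a single state is the theorem of Gopalakrishnan et al. (2014).

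The second contribution is the method of proof. The static proofs use small counterexamples in which the payoff changes from entering and leaving a resource cancel. With a state they need not cancel, and Example 4.1 shows that no bound on the size of a counterexample holds, even for three agents. We instead reduce the construction of a game without an equilibrium to a statement about measure-preserving maps, and prove that statement.

Lastly, Section 5 answers the second question for the same class. Every admissible design is matched, game by game, by a static design whose worst equilibrium is at least as good. Under budget balance, the best price of anarchy equals that of the best admissible static rule that never overspends and pays a lone user in full. Combined with the potential function of Filmus and Ward (2014), this gives a budget-balanced guarantee of $1-1/e$ for all nondecreasing submodular welfare functions. The ordering based designs guarantee $1/2$. Without budget balance, $1-1/e$ was known for covering games (Gairing, 2009) and anonymous concave welfare (Chandan, Paccagnan, & Marden, 2021).

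## 2. Preliminaries

### 2.1. Background: state based games

A state based game has agents $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, a finite state space $X$, utilities $U_i(a,x)$, and transition probabilities $P(\cdot\mid a,x)$. Let $X(a)$ be the union over $x$ of the supports of $P(\cdot\mid a,x)$.

**Definition 2.1** (Recurrent state equilibrium). A pair $[a,x]$ is a recurrent state equilibrium if $x$ is recurrent for the chain $P(\cdot\mid a,\cdot)$ and $a$ is a Nash equilibrium of the utilities $U_i(\cdot,x')$ at every state $x'$ that this chain can reach from $x$.

**Definition 2.2** (Ordinal state based potential game). A state based game is an ordinal state based potential game with state invariant potential $\phi:\mathcal A\to\mathbb R$ if, for all $a\in\mathcal A$, $x\in X(a)$, $i\in N$ and $b_i\in\mathcal A_i$,
$$U_i(b_i,a_{-i},x)>U_i(a,x)\ \Rightarrow\ \phi(b_i,a_{-i})>\phi(a).$$

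Both definitions are from Marden (2012). The restriction to $x\in X(a)$ follows footnote 4 of that paper.

### 2.2. Background: generalized weighted marginal contributions

A *weight system* is an ordered partition $(B_1,\dots,B_m)$ of $N$ together with weights $\lambda_i>0$. Write $N_k=B_1\cup\dots\cup B_k$ and $N_0=\emptyset$. The *generalized weighted marginal contribution* rule of a function $\Phi:2^N\to\mathbb R$ is
$$f^*(i,S)=\lambda_i\big[\Phi(S\cap N_k)-\Phi\big((S\cap N_k)\setminus\{i\}\big)\big],\qquad i\in S\cap B_k. \tag{1}$$

## 3. Local state based protocols

### 3.1. Definition of local protocols

A *local protocol* $\pi$ has a finite state space $X_\pi$, transition probabilities $P_\pi(\cdot\mid S,x)$ for each user set $S\subseteq N$, and real payoffs $f_\pi(i,S,x)$ for $i\in S$. Let $X_\pi(S)$ be the union over $x$ of the supports of $P_\pi(\cdot\mid S,x)$.

**Definition 3.1** (Ergodic protocol). A protocol is ergodic if, for every $S$, the chain $P_\pi(\cdot\mid S,\cdot)$ is irreducible and aperiodic on $X_\pi(S)$.

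Static protocols, which have one state, are ergodic. So are protocols whose state is the previous user set, and the ordering protocol in Section 7.1 of Marden (2012).

A *design* $\mathcal D$ is any set of local protocols, for instance one for each possible welfare function. A *game of* $\mathcal D$ consists of a finite resource set $\mathcal R$, a protocol from $\mathcal D$ at each resource (repetitions allowed), and arbitrary nonempty action sets $\mathcal A_i\subseteq 2^{\mathcal R}$. Let $\{a\}_r=\{i:r\in a_i\}$. The local states are updated independently, and
$$U_i(a,x)=\sum_{r\in a_i}f_r(i,\{a\}_r,x_r).$$

### 3.2. Equilibria for ergodic protocols

Define the *gain* of entering or leaving a resource by
$$g_\pi(i,S)=\begin{cases}\ \ \max_{x\in X_\pi(S)}f_\pi(i,S\cup\{i\},x), & i\notin S,\\ -\min_{x\in X_\pi(S)}f_\pi(i,S,x), & i\in S.\end{cases}$$
If all protocols are ergodic, then $X(a)=\prod_r X_r(\{a\}_r)$ is the unique recurrent class of $P(\cdot\mid a,\cdot)$, and
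$$\max_{x\in X(a)}\big[U_i(b_i,a_{-i},x)-U_i(a,x)\big]=\sum_{r\in a_i\triangle b_i}g_r(i,\{a\}_r). \tag{2}$$
We call (2) the gain of the deviation. Thus $[a,x]$ is a recurrent state equilibrium exactly when $x\in X(a)$ and no deviation from $a$ has positive gain. In that case we call $a$ an *equilibrium*.

## 4. Equilibrium existence and state based potential games

### 4.1. The characterization

**Theorem 4.1.** *Let $\mathcal D$ be a design consisting of ergodic local protocols. The following are equivalent.*

*(i) Every game of $\mathcal D$ has a recurrent state equilibrium.*

*(ii) Every game of $\mathcal D$ is an ordinal state based potential game with a state invariant potential.*

*(iii) There are a single weight system and functions $\{\Phi_\pi\}_{\pi\in\mathcal D}$ whose rules (1) satisfy, for all $\pi$, $S$ and $x\in X_\pi(S)$,*
$$\begin{aligned} f_\pi(i,S,x)&\ge f^*_\pi(i,S), && i\in S,\\ f_\pi(i,S\cup\{i\},x)&\le f^*_\pi(i,S\cup\{i\}), && i\notin S.\end{aligned} \tag{3}$$

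For submodular welfare, the ordering protocol satisfies (3) with $f^*$ equal to the ordinary marginal contribution. For static protocols, the two inequalities force $f=f^*$. The following example shows why the general case is harder.

**Example 4.1.** Let $n=3$ and $M\ge1$. Give gain $1$ to each step of the hexagon
$$\emptyset\to\{1\}\to\{1,2\}\to\{1,2,3\}\to\{2,3\}\to\{3\}\to\emptyset,$$
and gain $-M$ to every other entry or exit. A protocol whose state is the previous user set realizes these gains.

Every game with at most $M$ resources has an equilibrium. Indeed, a deviation with positive gain then uses only hexagon steps, so it never alters a resource with user set $\{2\}$. Start from a profile with the largest possible number of such resources. If no equilibrium exists, improving deviations lead to a cycle, along which some resource travels around the hexagon. Choosing each agent's action suitably from the cycle gives this resource the user set $\{2\}$ as well. This contradicts maximality.

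However, the game with one unrestricted resource violates (ii). Theorem 4.1 therefore implies that, for every $M$, some larger game has no equilibrium.

### 4.2. Proof of the characterization

Fix a nonempty $V\subseteq N$. A *$V$-walk* is a protocol $\pi\in\mathcal D$ with a sequence of user sets $S^0,\dots,S^L$ in which consecutive sets are equal or differ in one agent of $V$. It is *closed* if $S^L=S^0$. Its *gain vector* lies in $\mathbb R^V$, and its $i$th entry is the sum of $g_\pi(i,S^z)$ over the steps $S^z\to S^{z+1}$ made by $i$.

**Theorem 4.2.** *Let $\mathcal D$ consist of ergodic local protocols. If the gain vectors of finitely many closed $V$-walks sum to a vector with all entries positive, then some game of $\mathcal D$ has no recurrent state equilibrium.*

This is the main step, and its proof is given in the Appendix.

**Proof of Theorem 4.1.** If (ii) holds, any maximizer of $\phi$ is an equilibrium, which gives (i).

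Suppose (iii) holds, and set $\phi_k(a)=\sum_r\Phi_r(\{a\}_r\cap N_k)$. By (2) and (3), the gain of a deviation by $i\in B_k$ is at most $\lambda_i$ times the change in $\phi_k$. The deviation leaves $\phi_1,\dots,\phi_{k-1}$ unchanged. Since the game is finite, $\phi=\sum_k\epsilon^k\phi_k$ is an ordinal potential for small $\epsilon>0$. This gives (ii).

Suppose (i) holds, and fix a nonempty $V$. The convex cone generated by the gain vectors of closed $V$-walks contains no strictly positive vector. Otherwise we could take the coefficients to be rational, clear denominators, and contradict Theorem 4.2. By separation, there is a nonzero $t\in\mathbb R^V_{\ge0}$ with $t\cdot c\le0$ for every such gain vector $c$.

Let $\Psi_\pi(S)$ be the largest value of $t\cdot c$ over the $V$-walks of $\pi$ that end at $S$. It is finite, because deleting a closed subwalk never lowers the value. Appending a step shows that
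$$t_i\,g_\pi(i,S)\le\Psi_\pi(S\triangle\{i\})-\Psi_\pi(S),\qquad i\in V. \tag{4}$$
If $t_i=0$, applying (4) at both $S$ and $S\triangle\{i\}$ shows that $\Psi_\pi$ does not depend on the presence of $i$.

Apply this construction to $V=N\setminus N_{k-1}$ for $k=1,2,\dots$ until no agents remain. At stage $k$, let $B_k$ be the support of $t$, set $\lambda_i=1/t_i$ on $B_k$, and call the resulting functions $\Psi^k_\pi$. Then $\Psi_\pi^k(S)$ depends only on $S\cap N_k$. Define
$$\Phi_\pi(S)=\sum_k\big[\Psi^k_\pi(S\cap N_k)-\Psi^k_\pi(S\cap N_{k-1})\big].$$
For $i\in S\cap B_k$, rule (1) equals $\lambda_i[\Psi^k_\pi(S)-\Psi^k_\pi(S\setminus\{i\})]$. Hence (4) gives (3). $\square$

## 5. Illustrations

Call a design *admissible* if its protocols are ergodic and all of its games have an equilibrium. Suppose each protocol is attached to a welfare function $W:2^N\to\mathbb R_{\ge0}$ with $W(\emptyset)=0$. The welfare of a profile is $\sum_rW_r(\{a\}_r)$. The *price of anarchy* is the infimum, over games and equilibria, of the ratio of equilibrium welfare to optimal welfare.

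### 5.1. The value of the state

**Corollary 5.1.** *Every admissible design can be replaced by an admissible static design such that, in every game, each Nash equilibrium of the static design is an equilibrium of the original. In particular, the replacement does not lower the price of anarchy.*

**Proof.** Use the rules $f^*_\pi$ of Theorem 4.1. They satisfy (iii), so they are admissible. By (3), replacing $f_\pi$ by $f^*_\pi$ does not decrease any gain. $\square$

The state does matter when the welfare must be shared exactly. A protocol is *budget-balanced* if $\sum_{i\in S}f(i,S,x)=W(S)$ for all $S$ and $x$. Call a static rule *affordable* if $\sum_{i\in S}f^*(i,S)\le W(S)$ for all $S$, with equality when $|S|=1$.

**Corollary 5.2.** *For any family of welfare functions, the supremum of the price of anarchy over budget-balanced admissible designs equals its supremum over affordable admissible static designs.*

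**Proof.** Take a budget-balanced admissible design. The first line of (3) gives $\sum_{i\in S}f^*(i,S)\le W(S)$. The second, at $S=\emptyset$, gives $W(\{i\})\le f^*(i,\{i\})$. So the static design of Corollary 5.1 is affordable.

Conversely, let $f^*$ be affordable. We use a random residual claimant, a familiar device in mechanism design. The next state is drawn uniformly from the current users, and is $0$ if there are none. Each user receives $f^*(i,S)$. The remainder of $W(S)$ goes to agent $x$ if $x\in S$, and otherwise to the user with the lowest index.

This protocol is ergodic and budget-balanced. At states in $X(S)$, an entrant is offered exactly $f^*$, and the smallest payoff of each user is exactly $f^*$. The gains, and hence the equilibria, are those of the static rule. $\square$

### 5.2. Submodular resource allocation

The next result applies, in particular, to vehicle target assignment with heterogeneous vehicles.

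**Claim 1.** *For nondecreasing submodular welfare functions there is a budget-balanced admissible design, with nonnegative payoffs and $n+1$ states per resource, whose price of anarchy is at least $1-1/e$. No admissible design for this class, budget-balanced or not, exceeds $1-(1-1/n)^n$.*

**Proof.** The static rule and its efficiency estimate are those of Filmus and Ward (2014). We recall them and check affordability.

Let $S_p$ contain each member of $S$ independently with probability $p$. Put $\bar W(p)=\mathbb E\,W(S_p)$ and $\kappa(p)=e^p/(e-1)$, and define
$$f^*(i,S)=\int_0^1\kappa(p)\,\mathbb E\big[W(S_p\cup\{i\})-W(S_p\setminus\{i\})\big]\,dp.$$
This is the marginal contribution of $\Phi(S)=\int_0^1\kappa(p)\bar W(p)\,dp/p$, so it is admissible. Moreover,
$$\sum_{i\in S}f^*(i,S)=\int_0^1\kappa\bar W'=\kappa(1)W(S)-\int_0^1\kappa\bar W. \tag{5}$$
The function $\kappa$ is increasing with integral one, and $\bar W'$ is nonincreasing by submodularity. Chebyshev's integral inequality bounds (5) by $W(S)$, with equality for singletons. Thus $f^*$ is affordable, and the construction in Corollary 5.2 applies.

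For any $O\subseteq N$, monotonicity and submodularity give $\sum_{i\in O}f^*(i,S\cup\{i\})\ge W(O)-\int_0^1\kappa\bar W$. Together with (5), this yields
$$W(O)\le\kappa(1)W(S)+\sum_{i\in O}f^*(i,S\cup\{i\})-\sum_{i\in S}f^*(i,S).$$
Sum over resources, taking $S$ from an equilibrium and $O$ from an optimum. The last two terms add up to the total gain of the agents' unilateral deviations to their optimal actions, which is nonpositive. Since $1/\kappa(1)=1-1/e$, the guarantee follows.

For the upper bound, let $W(S)=1$ for all $S\ne\emptyset$. Take $\mathcal R=N^{n+1}$, with elements $(r_0,\dots,r_n)$. Agent $i$ has the two actions $a_i=\{r:r_i=1\}$ and $b_i=\{r:r_0=i\}$. For each value of the coordinates other than $r_0$ and $r_i$, the deviation from $a$ to $b_i$ enters $n-1$ resources and leaves $n-1$, all with the same other users. Its gain is therefore nonpositive by (3). So $a$ is an equilibrium. It covers a fraction $1-(1-1/n)^n$ of the resources, while $b$ covers all of them. $\square$

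Unlike the ordering protocol, this design does not guarantee that an optimal allocation is an equilibrium.

## 6. Conclusions

For ergodic local protocols with arbitrary action sets, a designer who wants an equilibrium in every game must use state based potential games. Within this class the state can balance the budget, but it cannot beat the best static price of anarchy.

The theorem does not cover protocols with several recurrent classes for one user set, states shared between resources, or restricted action sets such as singletons. Its proof also gives no bound on the size of the game without an equilibrium.

## Appendix

This appendix proves Theorem 4.2. Lemma A.1 reduces the theorem to a labeling problem for a family of measure-preserving maps. Lemmas A.2 and A.3 show that a counterexample to the labeling problem can be simplified until each agent either tracks another closely or sees it as a source of noise. Lemma A.4 constructs a common clock for agents that track each other. Lemma A.5 uses that clock to solve the labeling problem.

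### A.1. Background on measure-preserving systems

A *system* is a probability space $(\Omega,\mu)$ with measure-preserving maps $T_1,\dots,T_n$, which need not be invertible or commute. A *word* is a composition of one or more of these maps. A *coloring* is a measurable function $\xi$ with finitely many values. Write
$$\partial_i(\xi)=\mu(\xi\circ T_i\ne\xi).$$
We use the pointwise and $L^1$ ergodic theorems (Krengel, 1985) and two standard constructions.

*Inducing* (Aaronson, 1997, Section 1.5). Let $\mu(Y)>0$. The first return time $r_i(v)$ to $Y$ under $T_i$ is finite for almost every $v\in Y$, and the return maps $T_i^Y$ preserve $\mu(\cdot\mid Y)$. They form the *induced system*. Kac's formula gives
$$\int_Y\sum_{s=0}^{r_i(v)-1}F(T_i^sv)\,d\mu\le\int F\,d\mu\qquad(F\ge0).$$
Hence every coloring $\xi$ of $\Omega$ satisfies
$$\mu(Y)\,\partial^Y_i(\xi|_Y)\le\partial_i(\xi). \tag{6}$$
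A coloring $\xi$ of $Y$ has a *$j$-extension* $\tilde\xi$. Its value at $v$ is the color of the first point of $v,T_jv,\dots$ that lies in $Y$, with a fixed default if there is none. Almost everywhere,
$$\tilde\xi\circ T_j=\tilde\xi\ \text{ off }Y,\qquad \tilde\xi\circ T_j=\xi\circ T_j^Y\ \text{ on }Y. \tag{7}$$

*Ultraproducts* (Loeb, 1975; see also Conley, Kechris, & Tucker-Drob, 2013). Fix a nonprincipal ultrafilter. A sequence of systems has an ultraproduct system, on which the maps act coordinatewise. A sequence of colorings with values in a fixed finite set defines a coloring of the ultraproduct, and every coloring of the ultraproduct agrees almost everywhere with one of this form. The joint law of finitely many such colorings and their compositions with words is the ultralimit of the corresponding laws.

We call a system *aperiodic* if, for every word $w$ and every $\epsilon>0$, some coloring satisfies $\mu(\xi\circ w=\xi)\le\epsilon$. Composing $\xi$ with a uniformly random map into $K$ colors raises this probability by at most $1/K$ in expectation. So $\lceil2/\epsilon\rceil$ colors always suffice. We refer to this step as *hashing*.

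### A.2. Proof of Theorem 4.2

Agents outside $V$ never move along the walks and will have a single action. We therefore relabel and write $V=\{1,\dots,n\}$. Insert idle steps so that all the given walks have the same length $L\ge2$, and index them by $\mathbb Z_L$.

A *convoy* has one resource for each walk and each shift $s\in\mathbb Z_L$, carrying the protocol of that walk. Agent $i$ at *position* $z\in\mathbb Z_L$ uses this resource if and only if $i\in S^{z+s}$. Call a move from $z-1$ to $z$ *regular* if every agent is at $z-1$ or $z$.

A regular move by $i$ changes exactly those resources for which $i$ makes the step $S^{z-1+s}\to S^{z+s}$. Every other agent has the same membership in these two sets, so the user set before the move is $S^{z-1+s}$. The gain of the move is therefore the total gain of $i$ along the walks, which is positive. Choose the unit of gain and an integer $M\ge1$ so that regular moves gain at least $1$ and all moves within a convoy gain at least $-M$.

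For positions $\mathbf z\in\mathbb Z_L^n$ and a new position $z'$ of agent $i$, define the *score* $\sigma_i(\mathbf z,z')$ to be $0$ if $z'=z_i$, $1$ if the move is regular, and $-M^2$ otherwise. A *labeling* of a system is a tuple $\ell$ of colorings $\ell_i:\Omega\to\mathbb Z_L$. Put
$$\Gamma_\ell(v)=\sum_i\sigma_i\Big(\big(\ell_1(T_1v),\dots,\ell_n(T_nv)\big),\ \ell_i(v)\Big).$$
One may think of $v$ as a meeting of the agents and of $T_iv$ as the previous meeting of agent $i$. Call the system *profitable* if $\int\Gamma_\ell\,d\mu>0$ for some labeling.

**Lemma A.1.** *If every aperiodic system is profitable, then some game of $\mathcal D$ has no equilibrium.*

**Proof.** Let $\Omega$ be the compact space of assignments of a bit to each vertex of the infinite rooted $n$-ary tree. Write $v=(b,p)$, where $b$ is the root bit and $p=(p_1,\dots,p_n)\in\Omega^n$ lists the subtrees. Set $T_iv=p_i$. Consider the convex cone of continuous functions on $\Omega^n$ of the form
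$$F(p)=\frac12\sum_{b\in\{0,1\}}\Big[\sum_k\alpha_k\Gamma_{\ell^k}(b,p)+\sum_i\big(h_i(b,p)-h_i(p_i)\big)\Big].$$
Here the sum over $k$ is finite, $\alpha_k\ge0$, and the labelings $\ell^k$ and the functions $h_i:\Omega\to\mathbb R$ are locally constant.

*Step 1: some $F$ is strictly positive.* Suppose not. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $\Omega^n$ with $\int F\,d\nu\le0$ throughout the cone. Let $\mu$ be the law of $(b,p)$, where $p\sim\nu$ and $b$ is an independent fair bit.

Using both $h_i$ and $-h_i$ shows that $T_i$ preserves $\mu$. Locally constant labelings approximate all labelings in measure, so this system is not profitable.

For any word $w$, the root bit of $v$ is independent of $wv$. Hence the root bits of $v,wv,w^2v,\dots$ are independent and fair. The coloring that records the first $K$ of them has $\mu(\xi\circ w=\xi)=2^{-K}$. So the system is aperiodic, contrary to the hypothesis.

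*Step 2: construct the game.* A strictly positive $F$ takes finitely many values. After perturbing, scaling and adding constants, we may assume that the $\alpha_k$ and the values of the $h_i$ are nonnegative integers.

Take $M\alpha_k$ convoys for each $k$, and $\max h_i$ *reserve* convoys for each agent $i$. A tree $v$ defines an action of agent $i$ as follows.

- In the convoys of index $k$, the agent is at position $\ell_i^k(v)$.
- In the first $h_i(v)$ of its own reserve convoys, it is at position $1$.
- In all other reserve convoys, it is at position $0$.

Let $\mathcal A_i$ be the finite set of actions obtained in this way.

Any action profile comes from some $p\in\Omega^n$. Since $F(p)>0$, there are a bit $b$ and an agent $i$ whose deviation from $p_i$ to $(b,p)$ satisfies
$$\alpha^+-M^2\alpha^-+\Delta>0.$$
Here $\Delta=h_i(b,p)-h_i(p_i)$, while $\alpha^+$ and $\alpha^-$ sum the $\alpha_k$ over the indices at which the score of $i$ is $1$ and $-M^2$, respectively. A move from $0$ to $1$ in a reserve convoy is regular. The gain of the deviation is therefore at least
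$$M(\alpha^+-M\alpha^-)+\min\{\Delta,M\Delta\},$$
which is positive for either sign of $\Delta$. $\square$

It remains to show that every aperiodic system is profitable. We use two relations on ordered pairs of agents.

- Write $i\preceq_Cj$ if $\partial_i(\xi)\le C\,\partial_j(\xi)$ for every coloring $\xi$. Write $i\preceq j$ if this holds for some finite $C$. The relation $\preceq$ is a preorder.
- Write $i\perp j$ if, for all $t\ge1$ and $\epsilon>0$, some coloring satisfies $\partial_j(\xi)=0$ and $\mu(\xi\circ T_i^t=\xi)\le\epsilon$. This relation need not be symmetric.

**Lemma A.2.** *Each of the following properties is preserved by inducing and by ultraproducts: being aperiodic, not being profitable, $i\preceq_Cj$ for fixed $C$, and $i\perp j$.*

**Proof.** For ultraproducts, the claims follow from the description of their colorings. For aperiodicity and $\perp$, hashing first bounds the number of colors uniformly.

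Now induce on $Y$. Given a labeling of $Y$, replace each $\ell_j$ by its $j$-extension. By (7), $\Gamma_\ell$ is unchanged on $Y$ and vanishes off $Y$. So if the induced system is profitable, the original is too.

If $i\preceq_Cj$ and $\tilde\xi$ is the $j$-extension of a coloring $\xi$ of $Y$, then (6) and (7) give
$$\mu(Y)\partial_i^Y(\xi)\le\partial_i(\tilde\xi)\le C\partial_j(\tilde\xi)=C\mu(Y)\partial_j^Y(\xi).$$

A word in the induced maps agrees with a word in the original maps on each of countably many pieces of $Y$. Choose finitely many pieces that cover nearly all of $Y$, and take the product of colorings for the corresponding words. This proves aperiodicity. The same argument proves $i\perp j$, because $(T_i^Y)^t$ is piecewise a positive power of $T_i$, and (6) preserves $\partial_j(\xi)=0$. $\square$

**Lemma A.3.** *Let $\mathcal K$ be a nonempty class of systems closed under inducing and ultraproducts, and let $i\ne j$. Then some system in $\mathcal K$ satisfies $i\preceq j$ or $i\perp j$.*

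**Proof.** Suppose no system in $\mathcal K$ satisfies $i\preceq j$. We show by induction on $K$ that some system in $\mathcal K$ has a coloring $\xi$ into $\mathbb Z_K$ with
$$\xi\circ T_j=\xi,\qquad\xi\circ T_i=\xi-1\qquad\text{almost everywhere}. \tag{8}$$
The case $K=1$ is trivial.

Given (8), induce on $Z=\{\xi=0\}$. The return maps of $i$ and $j$ are $T_i^K$ and $T_j$. For every $\epsilon>0$, our supposition gives a coloring $\zeta$ of $Z$ with $\partial_j^Z(\zeta)<\epsilon\,\partial_i^Z(\zeta)$. A random map of the colors into $\{0,1\}$ halves both sides in expectation, so we may take $\zeta$ to be binary.

Set $\zeta=1$ off $Z$, and let
$$Z_c=\{v\in Z:\ \zeta(v)=c,\ \zeta(T_i^Kv)\ne c\},\qquad Y=Z_0\cup\bigcup_{r=0}^{K-1}T_i^{-r}Z_1.$$
Since $Z$ is $T_j$-invariant, $\partial_j(\zeta)<\epsilon\,\mu(Z_0\cup Z_1)\le\epsilon\,\mu(Y)$.

Define $\xi'=K$ on $Z_0$, and $\xi'=\xi\in\{0,\dots,K-1\}$ on the rest of $Y$. Along a $T_i$-orbit, visits to $Z_0$ and $Z_1$ alternate. The successive visits to $Y$ therefore have colors $K,K-1,\dots,0,K,\dots$. Thus $\xi'\circ T_i^Y=\xi'-1$ in $\mathbb Z_{K+1}$.

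On $Y$, the coloring $\xi'$ is a function of $(\xi,\zeta)$, so (6) gives $\partial_j^Y(\xi')<\epsilon$. An ultraproduct along $\epsilon\to0$ satisfies (8) with $K+1$ colors. This completes the induction.

Finally, take an ultraproduct of these systems along $K\to\infty$. For $K>t$, (8) gives $\xi\circ T_i^t\ne\xi$ almost everywhere. Hashing then shows that the ultraproduct satisfies $i\perp j$. $\square$

The next lemma is in the spirit of Rokhlin's lemma and of the theorem of Belinskaya (1968) on integrable changes of time.

**Lemma A.4.** *In an aperiodic system, let $J$ be a set of agents with $i\preceq j$ for all $i,j\in J$. Then there are integrable functions $\eta_i$, $i\in J$, with the following properties.*

*(a) For every $\theta>0$ there is a measurable $\tau:\Omega\to\mathbb Z$ such that $\tau-\tau\circ T_i=\eta_i$ for all $i\in J$, outside a set of measure at most $\theta$.*

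*(b) The limit $\bar\eta_i=\lim_t\frac1t\sum_{s<t}\eta_i\circ T_i^s$ is positive almost everywhere.*

**Proof.** Choose countably many colorings that witness aperiodicity. Pass to the factor generated by these colorings and their compositions with words. The hypotheses pass to this factor, and the conclusions pull back from it.

We may thus assume that $\Omega$ is a countable product of finite sets, with a refining sequence of finite partitions $\mathcal P_m$ that separates points. For almost every $v$, no word fixes $v$ or any image of $v$ under a word. We consider only such $v$.

*Step 1: orbits merge quickly.* Let
$$d_j(v,v')=\min\{k+l:\ k,l\ge0,\ T_j^kv=T_j^lv'\},$$
with value $\infty$ if there is no such pair. This is the number of points that lie on exactly one of the two forward $T_j$-orbits, so it satisfies the triangle inequality. We claim that $i\preceq_Cj$ implies
$$\int d_j(v,T_iv)\,d\mu\le C. \tag{9}$$

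Select each cell of $\mathcal P_m$ independently with probability $\theta\in(0,1)$, and let $Z$ be the union of the selected cells. Color $v$ by the cell in which $v,T_jv,\dots$ first meets $Z$, using an extra color if it never does. This coloring $\xi$ satisfies $\partial_j(\xi)\le\mu(Z)$, so $\mathbb E\,\partial_i(\xi)\le C\theta$.

Fix $v$ and $K$. For large $m$, distinct points among the first $K$ on the orbits of $v$ and $T_iv$ lie in distinct cells. Both orbits meet $Z$ within these points, except with probability at most $2(1-\theta)^K$. When they do, the two colors differ if any of these points that lies on only one orbit is selected. Letting $m\to\infty$ and then $K\to\infty$ gives
$$\liminf_m\Pr[\xi(v)\ne\xi(T_iv)]\ge1-(1-\theta)^{d_j(v,T_iv)}.$$
By Fatou's lemma, the right side has integral at most $C\theta$. Dividing by $\theta$ and letting $\theta\to0$ proves (9).

The same construction gives sets $Z$ of arbitrarily small measure that are met by the $T_j$-orbits of all but an arbitrarily small measure of points.

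*Step 2: define the clock.* Relabel so that $1\in J$. Let $(k_i(v),l_i(v))$ attain $d_1(v,T_iv)$, and put $\eta_i=k_i-l_i$. These functions are integrable by (9).

Let $\tau(v)$ be the first $s\ge0$ with $T_1^sv\in Z$, or $0$ if there is none. Then $\tau(v)-\tau(T_iv)=\eta_i(v)$ whenever the $T_1$-orbit of $v$ meets $Z$ and no point lying on only one of the two orbits belongs to $Z$. For any $K$, the second condition fails on a set of measure at most
$$\mu\big(d_1(v,T_iv)>K\big)+2K\mu(Z).$$
Choosing $K$ first, and then $Z$ as in Step 1, proves (a).

*Step 3: the clock runs forward.* Suppose $\bar\eta_i(v)\le0$ at a point where the relevant ergodic averages converge. Put
$$v_s=T_i^sv,\qquad \Sigma_s=\sum_{r<s}\eta_i(v_r),\qquad u_t=\max_{0\le s<t}\big(\Sigma_s+k_i(v_s)\big).$$
Integrability gives $k_i(v_s)=o(s)$, so $0\le u_t=o(t)$. Induction on $s\le t$ shows that $T_1^{u_t}v=T_1^{u_t-\Sigma_s}v_s$. In particular, $T_1^{u_t}v=T_1^lT_i^tv$ for some $l\ge0$.

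Now use $1\preceq i$. By (9), the triangle inequality and the ergodic theorem, $d_i(v,T_1^uv)=O(u)$. For large $t$ there are therefore $q<t$ and $l'\ge0$ with
$$T_i^qv=T_i^{l'}T_1^{u_t}v=T_i^{l'}T_1^lT_i^{t-q}(T_i^qv).$$
So a word fixes $T_i^qv$, a contradiction. This proves (b). $\square$

**Lemma A.5.** *An aperiodic system in which every ordered pair $i\ne j$ satisfies $i\preceq j$ or $i\perp j$ is profitable.*

**Proof.** Let $J$ be a maximal equivalence class of the preorder $\preceq$, and relabel so that $1\in J$. Then $1\perp j$ for every $j\notin J$. The maps $T_i$, $i\in J$, have the same $\sigma$-algebra $\mathcal I$ of almost invariant sets. Take $\eta_i$ from Lemma A.4, so that $\mathbb E[\eta_i\mid\mathcal I]=\bar\eta_i>0$.

*Step 1: label the agents outside $J$.* Take products of the colorings provided by $1\perp j$. This gives $T_j$-invariant colorings which, on a common set of positive measure, each take $L$ distinct values at $v,T_1v,\dots,T_1^{L-1}v$.

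Fix one combination of these values that has positive probability, and rename the colors. We obtain $T_j$-invariant labels $\ell_j$, $j\notin J$, and a set $A$ of positive measure on which $\ell_j(T_1^zv)=z$ for all $j\notin J$ and $0\le z<L$. These agents never move, so their scores vanish.

For $z\in\mathbb Z_L$, let
$$H_z=\{v:\ell_j(v)=z\text{ for all }j\notin J\},\qquad q_z=\mu(H_z\mid\mathcal I).$$
The set $E=\{q_z>0\text{ for all }z\}$ belongs to $\mathcal I$. It contains almost all of $A$, so $\mu(E)>0$.

*Step 2: concentrate the clock on $H_z$.* For $i\in J$, define $\rho_{i,z}=\bar\eta_i/q_z$ on $H_z\cap E$ and $\rho_{i,z}=0$ elsewhere. Then $\eta_i\mathbf 1_E-\rho_{i,z}$ is integrable and has conditional expectation zero given $\mathcal I$.

By the $L^1$ ergodic theorem, this function is an $L^1$ limit of functions $\beta\circ T_i-\beta$ with $\beta$ bounded. Given $\epsilon>0$, we can thus choose bounded $\beta_{i,z}$ such that
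$$D_{i,z}:=\eta_i+\beta_{i,z}-\beta_{i,z}\circ T_i\quad\text{satisfies}\quad\int_E|D_{i,z}-\rho_{i,z}|\,d\mu\le\epsilon. \tag{10}$$

*Step 3: label the agents in $J$.* Let $\delta>0$ satisfy $\delta\|\beta_{i,z}\|_\infty<1/4$ for all $i$ and $z$. Take $\tau$ from Lemma A.4 with $\theta=\delta^2$. Call $v$ *tame* if, for all $i\in J$,
$$\tau(v)-\tau(T_iv)=\eta_i(v)\quad\text{and}\quad\delta|\eta_i(v)|<1/4.$$
Since the $\eta_i$ are integrable, the points that are not tame have measure $o(\delta)$.

Draw $\gamma$ uniformly from $[0,L)$, and put $y(v)=\gamma+\delta\tau(v)$. Let $m_i(v)$ be the largest integer $m$ with $y(v)\ge m-\delta\beta_{i,m}(v)$, where the subscript $m$ is read modulo $L$. Set $\ell_i=m_i\bmod L$ on $E$, and $\ell_i=0$ off $E$. All scores vanish almost everywhere off $E$.

For tame $v\in E$ and every integer $m$,
$$\begin{aligned} m_i(v)\ge m&\iff y(v)\ge m-\delta\beta_{i,m}(v),\\ m_i(T_iv)\ge m&\iff y(v)\ge m+\delta\eta_i(v)-\delta\beta_{i,m}(T_iv).\end{aligned}$$
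Both thresholds lie in $(m-\frac12,m+\frac12)$, and the second minus the first equals $\delta D_{i,m}(v)$. Agent $i$ therefore moves exactly when $y(v)$ lies between the two thresholds of some $m$. It moves from $m-1$ to $m$ if $D_{i,m}(v)>0$, and from $m$ to $m-1$ if $D_{i,m}(v)<0$.

In either case $|y(v)-m|<1/2$, so $m_j(T_jv)\in\{m-1,m\}$ for every $j\in J$. Also $\ell_j(T_jv)=\ell_j(v)$ for $j\notin J$. Hence a forward move is regular whenever $v\in H_m$.

For each $z\in\mathbb Z_L$, a move of agent $i$ with $m\equiv z$ has probability $\delta|D_{i,z}(v)|/L$ over $\gamma$. Its contribution to the expected score is at least
$$\frac\delta L\Big(\rho_{i,z}(v)-M^2\,|D_{i,z}(v)-\rho_{i,z}(v)|\Big).$$
Indeed, on $H_z$ the contribution is $\delta/L$ times $\min\{D_{i,z},M^2D_{i,z}\}$, and $\rho_{i,z}\ge0$. Off $H_z$ it is at least $-M^2\delta|D_{i,z}|/L$, and $\rho_{i,z}=0$.

At points that are not tame, $\Gamma_\ell\ge-nM^2$. Summing over $i$ and $z$, integrating, and using (10), we obtain
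$$\mathbb E_\gamma\int\Gamma_\ell\,d\mu\ \ge\ \delta\sum_{i\in J}\Big(\int_E\bar\eta_i\,d\mu-M^2\epsilon\Big)-o(\delta).$$
The right side is positive if we choose first $\epsilon$ and then $\delta$ small enough. So some value of $\gamma$ gives $\int\Gamma_\ell\,d\mu>0$. $\square$

We now complete the proof of Theorem 4.2. Suppose some aperiodic system is not profitable. By Lemma A.2, the class of such systems is closed under inducing and ultraproducts.

Treat the ordered pairs $i\ne j$ one at a time. Lemma A.3 gives a member of the class with $i\preceq_Cj$ for some $C$, or with $i\perp j$. Restrict the class to the members that have this same property. It remains nonempty and, by Lemma A.2, closed.

After the last pair, any remaining member contradicts Lemma A.5. Hence every aperiodic system is profitable, and Lemma A.1 provides a game without an equilibrium. $\square$

## References

Aaronson, J. (1997). *An introduction to infinite ergodic theory*. American Mathematical Society.

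Belinskaya, R. M. (1968). Partitions of Lebesgue space in trajectories defined by ergodic automorphisms. *Functional Analysis and Its Applications*, 2, 190–199.

Chandan, R., Paccagnan, D., & Marden, J. R. (2021). Tractable mechanisms for computing near-optimal utility functions. In *Proceedings of AAMAS*.

Chen, H.-L., Roughgarden, T., & Valiant, G. (2010). Designing network protocols for good equilibria. *SIAM Journal on Computing*, 39, 1799–1832.

Conley, C. T., Kechris, A. S., & Tucker-Drob, R. D. (2013). Ultraproducts of measure preserving actions and graph combinatorics. *Ergodic Theory and Dynamical Systems*, 33, 334–374.

Filmus, Y., & Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43, 514–542.

Gairing, M. (2009). Covering games: approximation through non-cooperation. In *Proceedings of WINE*.

Gopalakrishnan, R., Marden, J. R., & Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 39, 1252–1296.

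Harks, T., & Klimm, M. (2012). On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37, 419–436.

Krengel, U. (1985). *Ergodic theorems*. De Gruyter.

Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society*, 211, 113–122.

Marden, J. R. (2012). State based potential games. *Automatica*, 48, 3075–3088.

Marden, J. R., & Wierman, A. (2013). Overcoming the limitations of utility design for multiagent systems. *IEEE Transactions on Automatic Control*, 58, 1402–1415.
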